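# What Can One More Layer Add? A Depth–Width Law for Non-Expanding Euclidean Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the state-transition model of deep learning, the hidden maps of depth at most $k$ form a word ball $B(k,F)$ over a fixed layer class $F$. We ask how far $B(k+1,F)$ can be from $B(k,F)$ when the layers are non-expanding in the Euclidean norm of $\mathbb R^m$ and $F$ is invariant under rigid motions. Distances are averaged over an input distribution. For inputs of variance at most one, the gap is at most $2\min\{1,\sqrt{m/k}\}$. For large $m$ and $k\le e^{m/32}$, this is the worst-case order up to a factor $\log^6m$. For inputs in a cube of fixed dimension $d\ge2$ and unrestricted width, the worst-case gap is $k^{-1/(d+2)}$ up to logarithmic factors. The upper bounds come from an inequality that needs no invariance. Along any non-expanding Euclidean network, the squared mean distances of the layers from rigid motions sum to at most $2m+1$ times the input variance. The exponent two and the linear dependence on the width are optimal.

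## 1 Introduction

Sonoda, Hashimoto, Ishikawa and Ikeda (2026) compare networks of different depths built from one class of layers. For contractive layers, they show that the benefit of further depth decays geometrically. For non-expanding layers on a compact space, they show that the covering numbers of the hidden class stay bounded as the depth grows (Sonoda, 2026, Theorems 439 and 236). The second result rests on compactness and does not say at what depth an additional layer stops mattering. This paper determines that depth for Euclidean layer classes that are invariant under rigid motions.

**The model.** A hidden layer is a self-map of $\mathbb R^m$, and $m$ is called the width. The word ball $B(k,F)$ consists of the compositions of at most $k$ maps from $F$. We measure the value of layer $k+1$ by the largest mean distance from a map in $B(k+1,F)$ to the set $B(k,F)$. Nothing is assumed about how the layers are parametrized.

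**Message and evidence.** In the worst case, single layers matter until the depth reaches the width, up to logarithmic factors. Three results make this precise.

1. (Section 3.) A non-expanding layer can change the shape of the data only by reducing its variance. The best exchange rate between the two is proportional to the width (Theorem 1).
2. (Section 4.1.) For rigid-invariant classes, the value of one layer is $O(\sqrt{m/k})$. This is attained up to logarithmic factors for $m\le k\le e^{m/32}$ (Theorem 2).
3. (Section 4.2.) For such classes and inputs in a cube of fixed dimension $d\ge2$, the worst-case value over all widths is $k^{-1/(d+2)}$, up to logarithmic factors (Theorem 3).

**Background and position.** Finding a dispensable layer by telescoping is an idea of Golowich, Rakhlin and Shamir (2018), who telescope matrix norms to find a layer of nearly rank one. We telescope the variance of the data. This requires recovering a configuration from its approximate pairwise distances.

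The closest earlier results are perturbation bounds for the Procrustes problem (Arias-Castro, Javanmard and Pelletier, 2020; Maystre et al., 2025). They control root-mean-square error. Without a lower bound on the smallest singular value of the data, they lead on bounded inputs to summable fourth powers and a gap of order $(m/k)^{1/4}$. We obtain summable squares by combining the inequality of Powers and Størmer (1970) with the change of density of Lewis (1978). The use of mean error is necessary: for root-mean-square error, the sum of squares is unbounded already in width three (Proposition 1).

**Relation to the theory of 1-Lipschitz networks.** Recent work proves universality of particular 1-Lipschitz architectures (Murari, Furuya and Schönlieb, 2025, 2026; Goujon, 2026) and depth lower bounds for MaxMin networks (arXiv:2612.49038). Our bounds compare two depths of an arbitrary layer class. We know of no earlier matching bounds for this comparison.

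**Roadmap.** Section 2 fixes notation, Sections 3 and 4 state the results, and Section 5 discusses their use and limits. Appendix A proves the upper bounds, Appendices B and C the lower bounds, and Appendix D the counterexamples.

## 2 Setting

**Inputs and distances.** Let $\mu$ be a probability measure on $\mathbb R^m$. It may be a population distribution or the empirical measure of a sample. Let $X,X'$ be independent with law $\mu$, and assume that $\sigma^2:=\mathbb E|X-\mathbb EX|^2$ is finite. Norms are Euclidean and logarithms are natural. A *rigid motion* is a map $x\mapsto Ox+c$ with $O$ orthogonal. Define

$$
d_\mu(u,v):=\mathbb E|u(X)-v(X)|,\qquad
\delta_\mu(u,v):=\inf_{U\text{ rigid}}d_\mu(U\circ u,v),\qquad
m_\mu:=\min\{2m+1,\ |\operatorname{supp}\mu|\}.
$$

Thus $\delta_\mu$ compares the shapes of two representations of the data.

**The value of depth.** For $k,s\ge1$, put

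$$
\Delta_{k,s}(F,\mu):=\sup_{g\in B(k+s,F)}\ \inf_{w\in B(k,F)}d_\mu(w,g),
\qquad \Delta_k:=\Delta_{k,1}.
$$

**Assumption 1 (Non-expanding layers).** Every $f\in F$ satisfies $|f(x)-f(y)|\le|x-y|$ on $\mathbb R^m$.

**Assumption 2 (Rigid invariance).** $F$ is nonempty, and $U\circ f\circ U'\in F$ for all $f\in F$ and all rigid motions $U,U'$.

Both hold for the 1-Lipschitz blocks $x\mapsto V\operatorname{relu}(Wx+b)+c$ with fixed hidden width, bounded operator norms and free biases. This is the non-expanding ReLU class of Sonoda et al. with the clipping and the bias bounds removed. We call $F$ *admissible* if it satisfies both assumptions.

## 3 The width limits the total change of shape

For layers $f_1,\dots,f_k$, write $w_j=f_j\circ\cdots\circ f_1$ and $w_0=\mathrm{id}$. Let $\sigma_j^2$ be the variance of $w_j(X)$.

**Theorem 1 (The shape budget).**

(i) *(Distortion controls shape.)* For square-integrable $u,v:\mathbb R^m\to\mathbb R^m$,
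$$
\delta_\mu(u,v)^2\le\frac{m_\mu}{2}\,\mathbb E\Big||u(X)-u(X')|^2-|v(X)-v(X')|^2\Big|.
$$

(ii) *(Budget.)* For non-expanding layers and $i\le j$, we have $\delta_\mu(w_i,w_j)^2\le m_\mu(\sigma_i^2-\sigma_j^2)$. In particular,
$$
\sum_{j=1}^k\delta_\mu(w_{j-1},w_j)^2\le(2m+1)\sigma^2 .
$$

(iii) *(Converse.)* For every $m\ge2$ and $k\ge m\log m$, there are a sample of $2m$ points with $\sigma\le1$ and a single non-expanding map $f$ such that
$$
\delta_\mu(f^{j-1},f^j)\ge\frac1{64}\sqrt{\frac mk}\qquad(1\le j\le k).
$$

**Reading the theorem.** Whatever the depth, at most $(2m+1)\sigma^2/\varepsilon^2$ layers act on the data at distance $\varepsilon$ or more from a rigid motion. After a rigid change of coordinates at each depth, every non-expanding network is a residual network whose mean residuals are square-summable. By (iii), the factor $m$ cannot be reduced, and no power below two has a depth-independent sum.

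Part (i) also constrains layers that expand.

**Corollary 1 (Change of shape costs Lipschitz constant).** Suppose $f_j$ is $\Lambda_j$-Lipschitz and every $\sigma_j$ is positive. Let $\hat\delta_j:=\delta_\mu(w_{j-1}/\sigma_{j-1},\,w_j/\sigma_j)$. Then
$$
\prod_{j=1}^k\Lambda_j\ \ge\ \frac{\sigma_k}{\sigma_0}\exp\Big(\frac1{4m_\mu}\sum_{j=1}^k\hat\delta_j^2\Big).
$$

## 4 How the value of a layer decays with the depth

### 4.1 Fixed width

**Theorem 2 (The depth–width law).**

(i) For every admissible $F$ and all $k,s\ge1$,
$$
\Delta_{k,s}(F,\mu)\le\sigma\min\Big\{2,\ \sqrt{m_\mu s/k}\Big\}.
$$

(ii) For all sufficiently large $m$ and all $1\le k\le e^{m/32}$, there are an admissible $F$ and an empirical measure $\mu$ with $\sigma\le1$ such that
$$
\Delta_k(F,\mu)\ge\frac{1}{\log^6m}\min\Big\{1,\sqrt{m/k}\Big\}.
$$

The proof of (i) deletes the block of $s$ layers that loses the least variance and absorbs a rigid motion into a neighboring layer. Part (ii) shows that choosing all remaining layers afresh can be almost no better than this deletion. It requires more than Theorem 1(iii), because a shorter word might reach the same output by another route.

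### 4.2 Unrestricted width

**Theorem 3 (Low-dimensional inputs).** Identify $[0,1]^d$ with a cube in the first $d$ coordinates of $\mathbb R^m$.

(i) For every $m\ge d$, every admissible $F$, every $\mu$ on $[0,1]^d$ and all $1\le s\le k$,
$$
\Delta_{k,s}(F,\mu)\le3\sqrt d\,(s/k)^{1/(d+2)}.
$$

(ii) Fix $d\ge2$. For all sufficiently large $k$ and every $m\ge k^{d/(d+2)}$, there are an admissible $F$ and an empirical measure $\mu$ on $[0,1]^d$ with
$$
\Delta_k(F,\mu)\ge k^{-1/(d+2)}/\log^6k .
$$

## 5 Using the bounds

### 5.1 The approximation error

Let the output layers in $H$ be $L_H$-Lipschitz, and let the loss be bounded and $\beta_\ell$-Lipschitz in the prediction. Let $\varepsilon_{\rm model}(k)$ be the best risk in $H\circ B(k,F)$ minus a fixed benchmark risk, and take $\mu$ to be the input distribution. Replacing a hidden map $g$ by $w$ changes the risk by at most $\beta_\ell L_Hd_\mu(w,g)$. Theorem 2(i) therefore gives the following.

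**Corollary 2 (Gain from additional layers).** For admissible $F$,
$$
0\le\varepsilon_{\rm model}(k)-\varepsilon_{\rm model}(k+s)\le\beta_\ell L_H\,\sigma\sqrt{(2m+1)s/k}.
$$

To gain $\varepsilon$ in risk, one must multiply the depth by at least $1+\varepsilon^2/\big((2m+1)\beta_\ell^2L_H^2\sigma^2\big)$. This holds for every target.

### 5.2 What the hypotheses do

**Proposition 1 (Counterexamples).**

(a) For layers that are non-expanding in the maximum norm, the sum in Theorem 1(ii) can grow linearly in $k$, already in $\mathbb R^2$.

(b) Without Assumption 2, one can have $\Delta_k\ge\sigma=1$ whenever $k+1<e^{\lfloor m/2\rfloor/8}$.

(c) If $\delta_\mu$ is defined with root-mean-square distance, the sum in Theorem 1(ii) is unbounded over non-expanding networks and samples in $\mathbb R^3$ with $\sigma\le1$.

The lower bounds in Theorems 2 and 3 concern hidden maps and use layer classes constructed for the given $k$. We do not claim them for scalar risks or for a fixed ReLU architecture. The logarithmic factors, the range $k>e^{m/32}$ and the sharp dependence on $s$ remain open.

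## Appendix A. Proofs of the upper bounds

Write $\|\cdot\|_{\rm tr}$ for the trace norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. We use two published facts.

- **Lewis (1978).** A $p$-dimensional subspace of $L^1(\mu)$ has a basis $\phi=(\phi_1,\dots,\phi_p)^\top$ with $\mathbb E[\phi\phi^\top/|\phi|]=I_p$. Taking traces gives $\mathbb E|\phi|=p$.
- **Powers and Størmer (1970).** Positive semidefinite matrices $M_1,M_2$ satisfy $\|M_1^{1/2}-M_2^{1/2}\|_{\rm F}^2\le\|M_1-M_2\|_{\rm tr}$.

**Proof of Theorem 1(i).** Take a Lewis basis $\phi$ of the span of the constant function and the coordinates of $u$ and $v$. This span has dimension $p\le m_\mu$. Write $1=c^\top\phi$, which shows that $|\phi|>0$ almost everywhere. Let $P$ be the orthogonal projection onto $c^\perp$.

Write $u=A\phi$ and $v=B\phi$. Replacing $A,B$ by $AP,BP$ only translates $u$ and $v$, so we may assume $A=AP$ and $B=BP$. Put $\psi=P\phi/|\phi|$. Then
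$$
|\psi|\le1,\qquad \mathbb E[\psi\phi^\top]=P,\qquad \mathbb E\psi=\mathbb E[\psi\phi^\top]c=0 .
$$
Let $M=A^\top A-B^\top B$ and $L(x,x')=|u(x)-u(x')|^2-|v(x)-v(x')|^2$. The kernel $L$ equals $-2\phi(x)^\top M\phi(x')$ plus an integrable function of $x$ and an integrable function of $x'$. Since $\mathbb E\psi=0$,
$$
\mathbb E\big[L(X,X')\,\psi(X)\psi(X')^\top\big]=-2PMP=-2M .
$$
Each matrix $\psi(x)\psi(x')^\top$ has trace norm at most one. Hence $\|M\|_{\rm tr}\le\frac12\mathbb E|L|$.

Write $|A|=(A^\top A)^{1/2}$, and similarly for $B$. By polar decomposition,
$$
\max_{O\text{ orthogonal}}\operatorname{tr}(B^\top OA)=\|AB^\top\|_{\rm tr}=\big\||A||B|\big\|_{\rm tr}\ge\operatorname{tr}(|A||B|).
$$
A maximizer $O$ therefore satisfies
$$
\|OA-B\|_{\rm F}^2\le\big\||A|-|B|\big\|_{\rm F}^2\le\|M\|_{\rm tr}.
$$
Finally, by Cauchy–Schwarz,
$$
\big(\mathbb E|Ou-v|\big)^2\le\mathbb E|\phi|\cdot\mathbb E\frac{|(OA-B)\phi|^2}{|\phi|}=p\,\|OA-B\|_{\rm F}^2\le\frac p2\,\mathbb E|L| .\qquad\square
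$$

**Proof of Theorem 1(ii).** For $u=w_i$ and $v=w_j$, we have $L\ge0$ and $\mathbb EL=2(\sigma_i^2-\sigma_j^2)$. Apply (i) and telescope. $\square$

**Proof of Corollary 1.** Take $u=w_{j-1}/\sigma_{j-1}$ and $v=w_j/\sigma_j$, and put $\lambda=\Lambda_j\sigma_{j-1}/\sigma_j\ge1$. Then $\mathbb EL=0$ and $-L\le(1-\lambda^{-2})|v(X)-v(X')|^2$. It follows that $\mathbb E|L|\le4(1-\lambda^{-2})\le8\log\lambda$. Theorem 1(i) gives $\hat\delta_j^2\le4m_\mu\log\lambda$. Sum over $j$. $\square$

**Proof of Theorem 2(i).** The bound increases with $s$, so it suffices to treat a word $g$ of length exactly $k+s$. It contains more than $k/s$ disjoint blocks of $s$ consecutive layers. One of them loses variance at most $\sigma^2s/k$.

By Theorem 1(ii), this block can be replaced by a rigid motion with mean error at most $\sigma\sqrt{m_\mu s/k}$. The later layers do not increase the error. By Assumption 2, the rigid motion can be absorbed into a neighboring layer.

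For the bound $2\sigma$, translate any layer so that its output has the same mean as that of $g$. $\square$

**Proof of Theorem 3(i).** Divide the cube into $J^d$ equal subcubes, where $J=\lfloor(k/s)^{1/(d+2)}\rfloor$. Move the mass of each subcube to its center, obtaining a measure $\nu$. For non-expanding maps, $d_\mu\le d_\nu+\sqrt d/J$. The measure $\nu$ has variance at most $d/4$, and $m_\nu\le J^d$. By Theorem 2(i),
$$
\Delta_{k,s}(F,\mu)\le\frac{\sqrt d}{J}+\frac{\sqrt d}2\sqrt{\frac{J^ds}{k}}\le3\sqrt d\,(s/k)^{1/(d+2)}.\qquad\square
$$

## Appendix B. A rotor that attains the budget

We use Kirszbraun's theorem (1934): a non-expanding map from a subset of a Euclidean space into that space has a non-expanding extension to the whole space.

The construction has two rigid rings. Turning one by a single notch changes the shape substantially, but increases the distances between the rings very little. A small axial contraction then compensates. The rings come from a cyclic version of the classical factorization of the triangular matrix through Hilbert space (compare Kwapień and Pełczyński, 1970).

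Let $N\ge2$, and let $W_N$ be the space of vectors in $\mathbb R^{\mathbb Z_N}$ with coordinate sum zero. Let $\bar e_i$ be the projection of the $i$-th basis vector onto $W_N$. Let $R\bar e_i=\bar e_{i+1}$ be the cyclic shift, and define on $W_N$
$$
\nabla=R-I,\qquad T=(\nabla^\top\nabla)^{1/4},\qquad a_i=T^{-1}\bar e_i,\qquad b_i=\nabla^{-1}T\bar e_i .
$$
These operators commute, and $T^2$ has eigenvalues $2\sin(\pi l/N)$ for $1\le l<N$.

**Lemma 1 (Rotor).**

(a) $\langle a_i,b_{j+1}-b_j\rangle=\mathbf 1[i=j]-1/N$.

(b) All $a_i$ and $b_i$ have the same squared norm, which is at most $\log N$.

(c) Let $O$ be an orthogonal map of a space containing $W_N$. Then $|(O-I)\nabla a_i|$ or $|(O-R)\nabla b_i|$ has mean at least $1/(4\sqrt2)$ over $i$.

*Proof.* (a) We have $b_{j+1}-b_j=T\bar e_j$, so the inner product is $\langle\bar e_i,\bar e_j\rangle$.

(b) Each squared norm equals
$$
\frac1N\operatorname{tr}T^{-2}=\frac1N\sum_{l=1}^{N-1}\frac1{2\sin(\pi l/N)}\le\sum_{l\le N/2}\frac1{2l}\le\log N .
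$$

(c) The families $(\nabla a_i)$ and $(\nabla b_i)$ both have second-moment matrix $T^2/N$, and their members have norm at most $\sqrt2$. In particular, $|(O-I)\nabla a_i|$ and $|(O-I)\nabla b_i|$ have the same root mean square. By the triangle inequality, the root mean squares of the two quantities in (c) sum to at least that of $|(R-I)\nabla b_i|$. This is $(N^{-1}\operatorname{tr}T^6)^{1/2}$, which is at least $\sqrt2$ by Jensen's inequality and $N^{-1}\operatorname{tr}T^4=2$.

One of the two quantities thus has mean square at least $1/2$. Both are bounded by $2\sqrt2$, and (c) follows. $\square$

**Proof of Theorem 1(iii).** Take $N=m$ and identify $\mathbb R^m$ with $\mathbb R\times W_N$. Put $\tau^2=m/(8k)$ and $\lambda^2=1-1/(2k)$. Define
$$
f(0,\tau a_i)=(0,\tau a_i),\qquad f(h,\tau b_j)=(\lambda h,\tau b_{j+1})\quad\text{for }h\in\{1,\lambda,\dots,\lambda^{k-1}\}.
$$
Distances between points of the same kind do not increase. For points of different kinds, Lemma 1(a) and $h^2\ge1/2$ show that the squared distance increases by at most
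$$
-\frac{h^2}{2k}+\frac{2\tau^2}{N}\le0 .
$$
Extend $f$ by Kirszbraun's theorem. The sample consists of the points $(0,\tau a_i)$ and $(1,\tau b_i)$. Its variance is at most $1/4+\tau^2\log m\le1$.

Suppose a rigid motion with linear part $O$ approximates one of the first $k$ steps. Each of $\tau|(O-I)\nabla a_i|$ and $\tau|(O-R)\nabla b_i|$ is at most the sum of the errors at two consecutive ring points. By Lemma 1(c), the mean error on one ring is at least $\tau/(8\sqrt2)$. The mean error on the sample is therefore at least $\tau/(16\sqrt2)=\frac1{64}\sqrt{m/k}$. $\square$

## Appendix C. Excluding shorter words

We now make each rotor position a key that fits only the next layer. A layer applied out of turn shrinks a ring, and no later layer can undo this. The mechanism is a geometric analogue of the guarded steps of Sonoda et al.

Throughout, $m$ is large and $m\le k\le e^{m/32}$. The ambient space is $\mathbb R\times W$ with $\dim W\ge m-1$. For a small absolute constant $c_0$, set
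$$
\epsilon=\frac{c_0}{\log^4m},\quad Q=\lceil2/\epsilon\rceil,\quad N=\Big\lfloor\frac m{3Q}\Big\rfloor,\quad n=QN,\quad G=\lceil\sqrt{2n}\rceil,\quad\theta^2=4(1+\log N).
$$
Then $m/4\le n\le m/3$. Constants in $O(\cdot)$ do not depend on $c_0$.

### C.1 Keys

We first attach tags that prevent relabeling, in the spirit of the robustly asymmetric graphs of Goldreich and Wigderson (2022).

**Lemma 2 (An asymmetric coloring).** For large $G$, there is a coloring $\chi:[G]^2\to[G]$ that uses each color at most $2G$ times and has the following property. For all permutations $\pi_1,\pi_2,\pi_3$ of $[G]$, fewer than $3\lceil G^{3/2}\rceil$ cells satisfy both
$$
(\pi_1x,\pi_2y)\ne(x,y)\qquad\text{and}\qquad\chi(\pi_1x,\pi_2y)=\pi_3\chi(x,y).
$$

*Proof.* Color the cells independently and uniformly, and put $p=\lceil G^{3/2}\rceil$. From $3p$ such cells one can choose $p$ whose pairs $\{\text{cell},\text{image}\}$ are disjoint, since each pair meets at most two others. The probability that this occurs for some permutations is at most
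$$
(G!)^3\binom{G^2}{p}G^{-p}\le G^{3G}(eG/p)^p=o(1).
$$
The bound on color counts holds with probability $1-o(1)$ by Chernoff's inequality. $\square$

There are $2n$ labels, $\mathrm A(\alpha,l)$ and $\mathrm B(\alpha,l)$, with $(\alpha,l)\in\mathbb Z_Q\times\mathbb Z_N$. We call the two families *rings*. Place the labels in distinct cells of $[G]^2$. Give the label in cell $(x,y)$ the tag
$$
\theta\big(e_{\chi(x,y)},\ \sqrt2\,e_x,\ 2e_y\big)\in\mathbb R^{3G}.
$$

By the Gilbert–Varshamov bound, there are at least $e^{n/8}\ge k$ sign vectors $\omega^0,\omega^1,\dots$, indexed by $\mathbb Z_Q\times\mathbb Z_N$, that differ pairwise in at least $n/4$ places. They will count the revolutions of the rotor. For $0\le t\le k+1$, define the *keys*
$$
\begin{aligned}
v^t_{\mathrm A(\alpha,l)}&=\big(\text{tag},\ e_\alpha\otimes a_l,\ e_{\alpha,l}\big),\\
v^t_{\mathrm B(\alpha,l)}&=\big(\text{tag},\ e_\alpha\otimes b_{l+t},\ \omega^{\lfloor t/N\rfloor}_{\alpha,l}\,e_{\alpha+1,l}\big).
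\end{aligned}
$$
They use at most $3G+2n\le m-1$ dimensions, so they fit in $W$. Let $V_t$ be the set of keys at time $t$. All keys have the same norm $\rho$, with $7\theta^2\le\rho^2\le8\theta^2$. Put
$$
\kappa=\frac1{30\rho},\qquad c_t=\frac1N+2\cdot\mathbf 1[N\text{ divides }t]\quad(t\ge1).
$$

**Lemma 3 (Properties of the keys).**

(K1) Distances within a ring do not depend on $t$. Distinct keys in $V_t$ are at least $\rho/\sqrt2$ apart.

(K2) From time $t-1$ to time $t$, no inner product between the rings decreases by more than $c_t$.

(K3) The second-moment matrix of each ring has operator norm at most $\epsilon\rho^2$.

(K4) If an orthogonal map of the ambient space takes at least 99% of $V_t$ to within distance $\kappa$ of $V_{t'}$, then $t=t'$.

*Proof.* Ring A is fixed and ring B moves by orthogonal maps. Distinct tags have squared distance at least $4\theta^2$. This gives (K1). Lemma 1(a) gives (K2).

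The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. For (K3), this sum is at most $8\theta^2G/n+\rho^2/Q+1/n\le\epsilon\rho^2$.

For (K4), the hypothesis gives a partial map on labels that changes inner products by at most $2\rho\kappa<0.1$. The tag part of an inner product is
$$
\theta^2\big(\mathbf 1[\text{same color}]+2\cdot\mathbf 1[\text{same row}]+4\cdot\mathbf 1[\text{same column}]\big),
$$
and the rest has absolute value at most $\theta^2/4$. The map therefore preserves all three indicators, so it is induced by permutations of rows, columns and colors. By Lemma 2 it moves only $o(n)$ labels. Thus all but $0.03n$ labels lie in its domain and are fixed.

Suppose $t\not\equiv t'\pmod N$. By Lemma 1(a), the quantity
$$
\big\langle v^j_{\mathrm A(\alpha,l+t)},\ v^j_{\mathrm B(\alpha,l+1)}-v^j_{\mathrm B(\alpha,l)}\big\rangle
$$
differs by $1$ between $j=t$ and $j=t'$. There are $n$ such triples of labels, and each label belongs to at most two. Some triple is therefore fixed, a contradiction.

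Suppose instead that $t\equiv t'$ and $t\ne t'$. Then $\langle v^j_{\mathrm A(\alpha+1,l)},v^j_{\mathrm B(\alpha,l)}\rangle$ differs by $2$ between the two times for at least $n/4$ disjoint pairs. Some pair is fixed, again a contradiction. $\square$

### C.2 The lock

Put $\tau^2=N/(8(k+1))$ and $r=\tau\rho$. Since $k\ge m$, we have $r=o(1)$. Define $h_0=1$ and $h_t^2=h_{t-1}^2-2\tau^2c_t$. Since $\sum_{t=1}^{k+1}c_t\le3(k+1)/N$, every $h_t$ lies in $[1/2,1]$.

Let $Z_t$ be the configuration with points $(0,\tau v_i^t)$ for $i$ in ring A and $(h_t,\tau v_i^t)$ for $i$ in ring B. By (K1) and (K2), the label-preserving map $Z_{t-1}\to Z_t$ is non-expanding. Let $\hat f_t$ be a Kirszbraun extension.

Let $\Pi_t$ be the metric projection onto $C_t=\operatorname{conv}Z_t$, and let $\Pi_*$ be the projection onto the cylinder $[0,1]\times\{y\in W:|y|\le r\}$. Define
$$
f_t=\Pi_t\circ\hat f_t\circ\Pi_{t-1}\circ\Pi_*\qquad(1\le t\le k+1).
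$$
This map is non-expanding and takes $Z_{t-1}$ to $Z_t$.

**Lemma 4 (No step can be skipped).** Start from a labeled configuration in $C_0$ in which each ring lies in a ball of radius $r$. Suppose that a composition of rigid motions and $j$ maps from $\{f_1,\dots,f_{k+1}\}$ takes it to within mean distance $\epsilon r$ of $Z_{k+1}$. Then $j=k+1$.

*Proof.* Append $\Pi_{k+1}$, which increases no error, and let $\xi_i$ be the final error at label $i$. A *stage* is the configuration $(y_i)$ after any initial part of the resulting sequence of rigid motions, projections and maps $\hat f_t$. Write $\tilde y_i$ for $y_i$ minus the mean of its ring.

*Step 1: the rings stay nearly intact.* At every stage, each ring lies in a ball of radius $r$. For labels $i,i'$ in one ring, let $D_{ii'}$ be their distance in $Z_{k+1}$, and put $L_{ii'}=D_{ii'}^2-|y_i-y_{i'}|^2$. The remaining maps are non-expanding, so
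$$
L_{ii'}\le4r(\xi_i+\xi_{i'}),\qquad|L_{ii'}|\le4r^2 .
$$
The positive part of $L$ therefore has mean at most $16\epsilon r^2$.

By (K3), the target ring has variance at least $(1-\epsilon)r^2$. The current ring has variance at most $r^2$, so $L$ has mean at least $-2\epsilon r^2$. Hence $|L|$ has mean $O(\epsilon r^2)$ and root mean square $O(\sqrt\epsilon\,r^2)$.

The centered Gram kernels of the current and target rings differ by one half of the double centering of $L$. As an operator for the uniform measure on the ring, this difference has norm at most the root mean square of $L$. Using (K3) again, at every stage:

- each ring has variance in $[(1-9\epsilon)r^2,\ r^2]$;
- its variance in any single direction is $O(\sqrt\epsilon\,r^2)$.

*Step 2: a stage in $C_t$ matches $V_t$.* Write $y_i$ as a convex combination of the points of $Z_t$, with weights $\lambda_{iv}$ indexed by $v\in V_t$. Let $v(i)$ be a key of largest weight, and put $\zeta_i=1-\lambda_{i,v(i)}$. If $y_i^W$ denotes the component in $W$, then (K1) gives
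$$
r^2-|y_i^W|^2=\frac{\tau^2}2\sum_{v,v'}\lambda_{iv}\lambda_{iv'}|v-v'|^2\ge\frac{r^2}4\,\zeta_i .
$$
By Step 1, the $W$-components of each ring have variance at least $(1-O(\sqrt\epsilon))r^2$. Averaging the display over a ring shows two things: $\zeta_i$ has mean $O(\sqrt\epsilon)$, and the mean of $y_i^W$ has squared norm $O(\sqrt\epsilon\,r^2)$.

We also have $|y_i^W-\tau v(i)|\le2r\zeta_i$, and the axial variance is $O(\sqrt\epsilon\,r^2)$. So $|\tilde y_i-\tau v(i)|^2$ has mean $O(\sqrt\epsilon\,r^2)$. By Markov's inequality, all but a fraction $O(\sqrt\epsilon\,\rho^4)=O(\sqrt{c_0})$ of the labels satisfy
$$
|\tilde y_i-\tau v(i)|\le\kappa\tau/3,\qquad\zeta_i\le1/10,\qquad\xi_i\le r/10 .
$$

On these labels, the map $i\mapsto v(i)$ is injective. Two of them in the same ring end more than $r/2$ apart, so they are more than $r/2$ apart now. Sharing a key would put them within $2\kappa\tau/3$ of each other. Two of them in different rings are at least $0.4$ apart for the same reason. Sharing a key would put them within $\frac15\operatorname{diam}C_t<0.4$ of each other.

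*Step 3: consecutive keys agree.* Suppose a stage $(y_i)$ in $C_t$ is followed by a rigid motion with linear part $O$ and at most two projections, giving a stage $(y_i')$ in $C_{t'}$. A metric projection $\Pi$ onto a closed convex set satisfies
$$
|\Pi x-\Pi x'|^2+|(x-\Pi x)-(x'-\Pi x')|^2\le|x-x'|^2 .
$$
Averaging over pairs shows that it changes the centered vectors of a ring, in mean square, by at most the variance lost. By Step 1, $|\tilde y_i'-O\tilde y_i|^2$ has mean $O(\epsilon r^2)$.

Apply Markov's inequality, and apply Step 2 to both stages. For small $c_0$, at least 99% of the labels then have distinct keys $v(i)$ and satisfy $|Ov(i)-v'(i)|\le\kappa$. By (K4), $t=t'$.

Let the layers used be $f_{t_1},\dots,f_{t_j}$, and put $t_0=0$. Step 3 gives $t_i-1=t_{i-1}$ for every $i$. Applied to the appended projection, it gives $t_j=k+1$. Hence $j=k+1$. $\square$

### C.3 Proof of Theorem 2(ii)

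Let $F$ consist of the maps $U\circ f_t\circ U'$ with $U,U'$ rigid, and let $\mu$ be uniform on $Z_0$. Then $\sigma^2\le1/4+r^2\le1$. Lemma 4, applied with the target $f_{k+1}\circ\cdots\circ f_1$, gives
$$
\Delta_k(F,\mu)\ge\epsilon r\asymp(\log m)^{-11/2}\sqrt{m/k}.
$$
This proves the claim for $m\le k\le e^{m/32}$.

For fixed $F$ and $\mu$, the gap $\Delta_k$ is nonincreasing in $k$: approximate a word without its last layer, then apply that layer. The example for $k=m$ therefore also covers $k<m$. $\square$

### C.4 Proof of Theorem 3(ii)

Run the construction with $\lfloor k^{d/(d+2)}\rfloor$ in place of $m$, inside the given ambient space. Then
$$
n\asymp k^{d/(d+2)},\qquad r\asymp k^{-1/(d+2)}(\log k)^{-3/2}.
$$
In particular $n=o(r^{-d})$, and $1/r=o(n)$ because $d\ge2$.

Choose $2r$-separated sample points $x_i$. Place those of ring A in $[0,d^{-1/2}]^d$ and those of ring B in its translate by $6e_1$. Each ring has diameter at most one. Let $\eta(x)=\min\{1,\max\{0,\langle x,e_1\rangle-3\}\}$, and define
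$$
f_0(x)=\Pi_0\Big(\eta(x),\ \tau\sum_i\big(1-|x-x_i|/r\big)_+\,v_i^0\Big).
$$
The bumps and the ramp of $\eta$ have slope one and vary on disjoint open sets. Thus $f_0$ is non-expanding, and it takes the sample to $Z_0$. Add to $F$ all maps $U\circ f_0\circ U'$ with $U,U'$ rigid.

Suppose a word $w$ is within mean distance $\epsilon r$ of $f_{k+1}\circ\cdots\circ f_0$. At least $0.9n$ points of each ring have final error at most $r/10$. These points must be $r/2$-separated at every stage.

The word $w$ is not empty, because the sample rings start at least five apart. Its first layer cannot come from $f_t$ with $t\ge1$. Indeed, $\Pi_*$ maps a $d$-dimensional affine subspace into the product of $[0,1]$ with a ball of radius $r$ and dimension at most $d+1$. That set contains only $O_d(1/r)=o(n)$ points at mutual distance $r/2$.

So $w$ uses $f_0$. Consider its last use. Each ring must meet a bump there, since otherwise it is mapped into a unit segment before $\Pi_0$ is applied. The bumps are at distance more than one from the ramp, so $\eta$ is constant on each ring. After $f_0$, each ring thus lies in $C_0$ and in a ball of radius $r$. By Lemma 4, $k+1$ further layers follow.

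Hence $\Delta_k\ge\Delta_{k+1}\ge\epsilon r$. Rescaling space by $1/7$ puts the sample in $[0,1]^d$ and preserves admissibility. The resulting gap is at least a constant times $k^{-1/(d+2)}(\log k)^{-11/2}$. $\square$

## Appendix D. Proof of Proposition 1

**(a)** The four points $(\pm1,\pm1)$ are equidistant in the maximum norm. The map that exchanges $(1,1)$ with $(1,-1)$ and fixes the other two is therefore non-expanding. It extends to $\mathbb R^2$ by extending each coordinate as a 1-Lipschitz function. No affine map agrees with it on the sample, so every iteration contributes the same positive amount.

**(b)** Let $O$ rotate $\lfloor m/2\rfloor$ orthogonal planes by independent uniform angles. Let $x$ be a unit vector in their span with equal norm in each plane. By Hoeffding's inequality, for each $j\ge1$,
$$
\mathbb P\big(\langle O^jx,x\rangle>1/2\big)\le e^{-\lfloor m/2\rfloor/8}.
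$$
Some $O$ therefore satisfies $|O^{k+1}x-O^jx|\ge1$ for all $0\le j\le k$. Take $F=\{O\}$ and $\mu$ uniform on $\{\pm x\}$.

**(c)** Fix a large $n$, then a sufficiently small $\tau$, and put $h=\tau\sqrt n$. The sample in $\mathbb R^2\times\mathbb R$ has $n$ equally spaced *outer* points on the unit circle at height zero. It also has $n$ copies of each of the *central* points $(0,\tau)$ and $(0,-\tau)$.

Visit the outer points cyclically for $\lfloor n^2/2\rfloor$ rounds. Each visit moves one point radially inward by a total of $n^{-2}$. The radii stay in $[1/2,1]$ and differ by at most $n^{-2}$. An inward move of length $t$ reduces the squared planar distance to the center by at least $t$. It reduces the squared planar distance to every other outer point by at least $6t/n^2$, because $1-\cos(2\pi/n)\ge8/n^2$.

Each visit has three parts:

1. Move inward by $1/(3n^2)$ while rising to height $h$.
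2. Reverse the sign of the height $\lfloor1/(12n^2h\tau)\rfloor$ times, moving inward by $4h\tau$ at each reversal.
3. Complete the inward move while returning to height zero.

For small $\tau$, every move is non-expanding and so extends to a layer. The total number of reversals is of order $\sqrt n/\tau^2$.

Suppose a rigid motion approximates a reversal with root-mean-square error at most $c\tau$. Write its last coordinate as $\ell(x)+\alpha y$, with $\ell$ affine on the plane. The central points force $\alpha=1+O(c)$. The other outer points force $|\ell|=O(c\tau)$ on the unit disc. For small $c$, the error at the moving point is then at least $h$. This contributes $h^2/(3n)=\tau^2/3$ to the mean square, a contradiction.

Each reversal thus contributes at least $c^2\tau^2$, and the sum is at least a constant times $\sqrt n$. $\square$
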